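# A Short Proof of Boundedness of the Solution Set of the Expected Residual Minimization Model for Equicoercive Stochastic Uniformly P-Functions

Claude

*Autonomous unpublished manuscript*

Luo and Lu proved that the expected residual minimization (ERM) model, built from the "min" or the Fischer-Burmeister function, has a nonempty and bounded solution set when the sample space is compact and the underlying map is a continuous, equicoercive, stochastic uniformly $P$-function. We give a shorter, self-contained proof. One application of the $P$-inequality at the constant vector $(t,\dots,t)$ shows that the points whose residuals are at most $t$ lie in an explicit ball. This replaces the usual construction of an auxiliary sequence from the unbounded coordinates of a divergent sequence. We also include a direct proof of their error bound for finitely many Lipschitz uniformly $P$-functions.

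## 1. Introduction

Let $\omega$ be a random vector with distribution $\mathscr P$ on $\Omega\subseteq\mathbf R^m$, and let $F:\mathbf R^n\times\Omega\to\mathbf R^n$. The stochastic complementarity problem asks for a vector $x$ with

$$x\ge 0,\qquad F(x,\omega)\ge 0,\qquad x^TF(x,\omega)=0\qquad\text{almost surely}.\tag{1}$$

See [1] for the deterministic theory. One vector can seldom serve almost all realizations, so (1) is usually replaced by a deterministic problem. The expected value formulation [2] averages the map $F$. The ERM model of Chen and Fukushima [3] averages a squared residual:

$$\min_{x\in\mathbf R^n_+}\ \theta(x):=\mathbf E\Big[\sum_{i=1}^n\phi\big(x_i,F_i(x,\omega)\big)^2\Big].\tag{2}$$

Here $\phi$ is either the min function or the Fischer-Burmeister function,

$$\phi_{\min}(a,b)=\min\{a,b\},\qquad \phi_{\rm FB}(a,b)=\sqrt{a^2+b^2}-a-b.\tag{3}$$

The first question about (2) is whether its solution set is nonempty and bounded. Fang et al. [4] answered it for affine maps by means of stochastic $R_0$ matrices. Zhang and Chen [5] treated nonlinear maps using stochastic $R_0$ functions and equicoercivity. Luo and Lu [6] introduced stochastic uniformly $P$-functions. Their main result [6, Theorem 9] gives a positive answer for such functions when they are continuous and equicoercive and $\Omega$ is compact.

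The proof in [6] adapts the standard deterministic argument for bounded level sets (see, e.g., [7, 8]). Given a divergent sequence, one identifies its unbounded coordinates and sets them to zero to obtain a second sequence. One then compares the two sequences, estimates sums over those coordinates, and bounds $F$ along the second sequence.

We show that this construction is unnecessary. If the residuals at $x$ are at most $t$, it suffices to compare $x$ with $(t,\dots,t)$. Fixed reference points are classical in existence theory [9], but we have not found in the literature this choice of the point according to the size of the residual. Our last step, which combines equicoercivity with Fatou's lemma, is the one used in [6] and rests on the notion from [5].

Throughout, $\Omega$ is nonempty and compact, and $F$ is continuous in $x$ and in $\omega$, as in [6]. Continuity in each of the two arguments separately is enough. We write $\|\cdot\|$ for the Euclidean norm, $e=(1,\dots,1)^T$, and

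$$r_i(x,\omega):=\min\{x_i,F_i(x,\omega)\}.$$

The support of $\mathscr P$, written $\operatorname{supp}\Omega$ in [6], is denoted by $S$. It is a compact subset of $\Omega$ with $\mathscr P(S)=1$.

Section 2 contains the definitions and two inequalities. Section 3 proves the main theorem. Section 4, which is not needed for that proof, treats the error bound, and Section 5 concludes.

## 2. Stochastic Uniformly $P$-Function

*Definition 1* (see [6]). $F$ is a stochastic uniformly $P$-function with constant $\alpha>0$ if, whenever $x\ne y$ in $\mathbf R^n$, some index $i$ satisfies

$$\mathscr P\big\{\omega:(x_i-y_i)\big(F_i(x,\omega)-F_i(y,\omega)\big)\ge\alpha\|x-y\|^2\big\}>0.\tag{4}$$

*Definition 2* (see [5]). $F$ is equicoercive on $\mathscr D\subseteq\mathbf R^n$ if the following holds for every sequence $\{x^k\}\subseteq\mathscr D$ with $\|x^k\|\to\infty$, every index $i$, and each $\ell\in\{+\infty,-\infty\}$. If $F_i(x^k,\omega^k)\to\ell$ for some sequence $\{\omega^k\}\subseteq S$, then

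$$\mathscr P\{\omega:F_i(x^k,\omega)\to\ell\}>0.\tag{5}$$

The next estimate is the key step.

**Proposition 3.** *Let $F$ be a stochastic uniformly $P$-function with constant $\alpha$. For $t\ge0$, put $M(t):=\max_{\omega\in S}\|F(te,\omega)\|$. If $|r_i(x,\omega)|\le t$ for all $i$ and all $\omega\in S$, then*

$$\|x-te\|\le\frac{t+M(t)}{\alpha}.\tag{6}$$

*Proof.* We may assume $x\ne te$. Since $\mathscr P(S)=1$, the inequality inside (4) holds with $y=te$ for some $i$ and some $\omega\in S$. If $x_i>t$, then $r_i(x,\omega)\le t$ forces $F_i(x,\omega)\le t$. If $x_i\le t$, we use $F_i(x,\omega)\ge r_i(x,\omega)\ge-t$. Either way $(x_i-t)F_i(x,\omega)\le t|x_i-t|$, and so

$$\alpha\|x-te\|^2\le(x_i-t)\big(F_i(x,\omega)-F_i(te,\omega)\big)\le\big(t+M(t)\big)\|x-te\|.\qquad\square$$

To handle both functions in (3) together, we use a weak form of an inequality of Tseng [10].

**Proposition 4.** *For all real $a$ and $b$, $|\phi_{\rm FB}(a,b)|\ge\frac12|\min\{a,b\}|$.*

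*Proof.* By symmetry, let $a\le b$. If $a\le0$, then $\sqrt{a^2+b^2}\ge b$ gives $\phi_{\rm FB}(a,b)\ge|a|$. If $a>0$, then $a^2+b^2\le(b+a/2)^2$ gives $\phi_{\rm FB}(a,b)\le-a/2$. $\square$

## 3. Boundedness of the Solution Set

The following statement contains [6, Theorem 9], which assumes equicoercivity on all of $\mathbf R^n$.

**Theorem 5.** *Let $\Omega$ be nonempty and compact, and let $F$ be continuous in $x$ and in $\omega$. If $F$ is a stochastic uniformly $P$-function that is equicoercive on $\mathbf R^n_+$, then for both $\phi=\phi_{\min}$ and $\phi=\phi_{\rm FB}$ the minimizers of (2) form a nonempty compact set.*

*Proof.* The function $\theta$ is finite because its integrand is continuous on $\Omega$, and it is lower semicontinuous by Fatou's lemma. It therefore suffices to show that its level sets in $\mathbf R^n_+$ are bounded.

Suppose that $x^k\ge0$, $\|x^k\|\to\infty$, and $\{\theta(x^k)\}$ is bounded. For each fixed $t$, the points $x^k$ eventually stay outside the ball (6). Hence

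$$\max_{1\le i\le n}\ \max_{\omega\in S}|r_i(x^k,\omega)|\longrightarrow\infty.\tag{7}$$

Passing to a subsequence, we obtain a fixed index $i$ and points $\omega^k\in S$ such that $r_i(x^k,\omega^k)$ tends to $+\infty$ or to $-\infty$. In the first case both $x_i^k$ and $F_i(x^k,\omega^k)$ tend to $+\infty$. In the second case $F_i(x^k,\omega^k)\to-\infty$, since $x^k\ge0$.

By equicoercivity, $F_i(x^k,\omega)$ has the same limit as $F_i(x^k,\omega^k)$ for all $\omega$ in a set of positive probability. In both cases $|r_i(x^k,\omega)|\to\infty$ on this set. Proposition 4 and Fatou's lemma now give

$$\liminf_{k\to\infty}\theta(x^k)\ge\tfrac14\,\mathbf E\Big[\liminf_{k\to\infty}r_i(x^k,\omega)^2\Big]=\infty,$$

a contradiction. $\square$

*Remark 6.* The proof uses (4) only for $x\ge0$ and $y=te$, with $t$ in some unbounded set of positive numbers. The constant $\alpha$ may depend on $t$. This requirement is strictly weaker than Definition 1. For example, take $n=1$ and $F(x,\omega)=x+2\sin x$, which is not monotone and so fails Definition 1. For $t\in2\pi\mathbf N$ and $u=x-t$, we nevertheless have

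$$u\big(F(x,\omega)-F(t,\omega)\big)=u^2+2u\sin u\ge(1-2/\pi)u^2.$$

*Remark 7.* Equicoercivity cannot be omitted from Theorem 5. Let $n=1$, let $\omega$ be uniform on $[0,1]$, and put

$$F(x,\omega)=(2x-1-\omega)\exp(-\omega x^4).$$

Since $F(x,0)=2x-1$, continuity in $\omega$ gives (4) with $\alpha=1$. No $x$ solves (1), so $\theta>0$ on $\mathbf R_+$. Both functions in (3) satisfy $|\phi(a,b)|\le2|b|$ for $a\ge0$. Thus $\theta(x)\le8(x+1)^2/x^4\to0$ as $x\to\infty$, and (2) has no minimizer.

## 4. Robust Solution

Luo and Lu also bound the expected distance from a decision to the solutions of the individual realizations [6, Theorem 10]. They derive this from a deterministic error bound quoted from [11]. For completeness we give a direct proof. Its ingredients are classical, and we claim no novelty for it: see [1] for the existence argument and [12, 13] for the estimate in the affine case.

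A map $G:\mathbf R^n\to\mathbf R^n$ is a uniformly $P$-function with constant $\alpha>0$ if $\max_i(x_i-y_i)(G_i(x)-G_i(y))\ge\alpha\|x-y\|^2$ for all $x,y$. Let $\operatorname{SOL}(G)$ be the set of $z$ with $z\ge0$, $G(z)\ge0$, and $z^TG(z)=0$.

**Theorem 8.** *Let $\Omega$ be finite, and let each $F(\cdot,\omega)$ be a Lipschitz uniformly $P$-function. Choose a constant $\alpha>0$ and a Lipschitz constant $L\ge1$ common to these finitely many maps. Then, for either function in (3) and every $x\in\mathbf R^n$,*

$$\mathbf E\big[\operatorname{dist}\big(x,\operatorname{SOL}(F(\cdot,\omega))\big)\big]\le\frac{2L}{\alpha}\sqrt{\theta(x)}.\tag{8}$$

*Proof.* Fix $\omega$, write $G=F(\cdot,\omega)$, and take $R>\|G(0)\|/\alpha$. Let $\Pi$ be the projection onto $[0,R]^n$. By Brouwer's theorem, the continuous self-map $z\mapsto\Pi(z-G(z))$ of this cube has a fixed point $z$. Thus $G_i(z)\le0$ when $z_i>0$, and $G_i(z)\ge0$ when $z_i<R$. The first property gives

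$$\alpha\|z\|^2\le\max_i z_i\big(G_i(z)-G_i(0)\big)\le\|z\|\,\|G(0)\|.$$

Hence $\|z\|<R$, and the two properties show that $z\in\operatorname{SOL}(G)$.

For $x\ne z$, put $d=x-z$ and $g=G(x)-G(z)$, and choose $i$ with $d_ig_i\ge\alpha\|d\|^2$. The numbers $d_i$ and $g_i$ have the same sign, and $\min\{z_i,G_i(z)\}=0$. Therefore

$$|r_i(x,\omega)|\ge\min\{|d_i|,|g_i|\}=\frac{d_ig_i}{\max\{|d_i|,|g_i|\}}\ge\frac{\alpha}{L}\|d\|.$$

By Proposition 4, it follows that for every $x$,

$$\operatorname{dist}\big(x,\operatorname{SOL}(G)\big)^2\le\frac{4L^2}{\alpha^2}\sum_{j=1}^n\phi\big(x_j,F_j(x,\omega)\big)^2.$$

Taking expectations and using $(\mathbf E X)^2\le\mathbf E[X^2]$ proves (8). $\square$

## 5. Conclusions

For a continuous stochastic uniformly $P$-function with compact sample space, comparison with the single point $te$ confines all points with residuals at most $t$ to an explicit ball. When the function is also equicoercive, Fatou's lemma turns this estimate into the theorem of Luo and Lu for both residual functions. The argument needs no set of unbounded coordinates and no auxiliary comparison sequence, and it uses the $P$-inequality only against constant vectors.
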